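# The Polynomial Learnability of Mixtures of Gibbs Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian is a density $e^{p(x)}$ whose potential $p$ is quadratic. We show that the polynomial learnability of mixtures does not depend on $p$ being quadratic. For every fixed $k$ and $r$, we learn a mixture of $k$ densities $e^{p_i(x)}$ on $\mathbb R^n$, where the $p_i$ are unknown polynomials of degree $r$. The running time is polynomial in the dimension, the inverse accuracy, and a bound on the scale of the components. The components may be multimodal and may overlap almost completely.

The same algorithm learns mixtures of $k$ bounded-degree Ising models or Markov random fields, on unknown and different graphs, at any temperature. In both settings we obtain density estimation with no assumption on the weights or the separation.

These families are not closed under projection, and their moments are intractable to compute from their parameters, so the usual method of moments is unavailable. We instead use the samples to find the operators that annihilate the mixture, and split this system of operators by linear algebra. Finally, we show that the dependence on the scale, which can be avoided for Gaussians, is necessary from degree four on.

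## 1 Introduction

Given samples from a mixture $F=\sum_{i=1}^k w_iF_i$ of high-dimensional distributions, we would like to recover the weights $w_i$ and the components $F_i$. Moitra and Valiant [MV10] solved this problem for Gaussian components, in polynomial time for each fixed $k$. They assumed only that no weight, and no statistical distance between two components, is too small. They closed by suggesting that corresponding results should hold for other families.

The Gaussian is the maximum-entropy model for first and second moments. Its counterparts for higher moments, and for binary data, are the *Gibbs distributions* $F_i\propto e^{p_i}$ with polynomial potentials. They include the polynomial exponential families of statistics, lattice field theories, and Ising models. In this paper we prove that mixtures of Gibbs distributions are polynomially learnable.

### 1.1 A Brief History

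Kalai, Moitra and Valiant [KMV10] learned mixtures of two arbitrary Gaussians. The case of $k$ Gaussians was settled in [MV10] and by Belkin and Sinha [BS10]. Later work gave robust algorithms [LM21, BDJ+22], smoothed algorithms [GHK15], and minimax rates [Min26]. Belkin and Sinha also treat, in fixed dimension, any family whose moments are polynomials in its parameters. Gibbs distributions of degree above two do not have this property. Kalavasis et al. [KKLZ26] go beyond Gaussians in another direction, to mixtures of translates of distributions with slowly decaying Fourier transforms.

A *single* Gibbs distribution is well understood. On $\mathbb R^n$, Hyvärinen's score matching [Hyv05] learns a polynomial potential efficiently, even though evaluating the likelihood is NP-hard [PRS+23]. On the hypercube, sparse Markov random fields can be learned at any temperature [BMS08, Bre15, KM17]. This includes temperatures at which approximating the partition function is NP-hard [SS12].

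For mixtures of discrete models, Feldman, O'Donnell and Servedio [FOS08] gave density estimation when the components are product distributions. Anandkumar et al. [AHHK12] learn mixtures of tree-like graphical models under rank and structural conditions. Gordon et al. [GMRS23] identify separated mixtures of Bayesian networks on a known sparse graph. We know of no earlier polynomial-time algorithm for a general mixture of two densities with quartic potentials, or of two bounded-degree Ising models.

### 1.2 Main Results

We write $D(\cdot,\cdot)$ for statistical (total variation) distance and $\|p\|$ for the Euclidean norm of the coefficients of $p$. Polynomials on the cube $\{\pm1\}^n$ are multilinear, and $\sigma_l$ flips coordinate $l$. Potentials have no constant term. Throughout, $k,r,B\ge2$ and $\gamma,\epsilon,\delta\in(0,1)$.

**Definition 1.** A distribution $G\propto e^{p}$ is *$(r,B)$-Gibbs* in either of the following cases.

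1. On $\mathbb R^n$, with $r$ even: $\deg p\le r$, $\|p\|\le B$, and $\mathbb E_G\,e^{|X|/B}\le2$. The *scores* of $G$ are $s_l=\partial_lp$.
2. On $\{\pm1\}^n$: each *score* $s_l(x)=G(\sigma_lx)/G(x)$ is at most $B$, and depends only on $x_l$ and at most $r-1$ other coordinates.

For example, an Ising model of maximum degree $\Delta$, with couplings and fields bounded by $\beta$, has $r=\Delta+1$ and $B=e^{2\beta(\Delta+1)}$. We write $p_i$ and $s_{il}$ for the potential and scores of $F_i$.

A component cannot be recovered if its weight is negligible or if it nearly coincides with another. The cube has a further obstruction: a mixture of two product distributions that differ at only one site is itself a product distribution. These observations motivate the next definition.

**Definition 2.** A mixture of at most $k$ $(r,B)$-Gibbs distributions is *$\gamma$-separated* if every $w_i\ge\gamma$ and, for all $i\ne j$:

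1. on $\mathbb R^n$, $D(F_i,F_j)\ge\gamma$;
2. on the cube, $\max_x|s_{il}(x)-s_{jl}(x)|\ge\gamma$ for at least $(kr)^{C_0}$ sites $l$.

Here $C_0$ is an absolute constant, fixed in Section 3.2.

On $\mathbb R^n$ this is exactly the condition of [MV10]. On the cube, the required number of sites does not grow with $n$. As in [MV10], $\sum_i\hat w_i\hat F_i$ is an *$\epsilon$-close estimate* of $F$ if, after relabeling, $|\hat w_i-w_i|\le\epsilon$ and $D(\hat F_i,F_i)\le\epsilon$ for all $i$.

**Theorem 1.** *Let $F$ be a $\gamma$-separated mixture of at most $k$ $(r,B)$-Gibbs distributions on $\mathbb R^n$ or $\{\pm1\}^n$. There is an algorithm that, given $k,r,B,\gamma,\epsilon,\delta$ and samples from $F$, outputs an $\epsilon$-close estimate with probability at least $1-\delta$. Its sample size and running time are at most*
$$\Big(\frac{nB}{\gamma\delta}\Big)^{\mathrm{poly}(k,r)}\cdot\frac1{\epsilon^2}.$$
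*The output components are $\hat F_i\propto e^{\hat p_i}$, with $\deg\hat p_i\le r$ and $\|\hat p_i-p_i\|\le\epsilon$. On the cube, every monomial of $\hat p_i$ occurs in $p_i$.*

Running times are in the real-arithmetic model, with eigendecompositions at polynomial cost. The error decays at the parametric rate $N^{-1/2}$ in the sample size $N$. Exponential dependence on $k$ is necessary already for Gaussians [MV10], and statistical query lower bounds indicate that the exponent of $n$ must grow with $k$ [DKS17].

For Gaussians, the algorithm of [MV10] needs no bound $B$. That feature cannot be extended to higher degree.

**Proposition 2.** *Let $n=1$, $k=2$, $r=4$ and $\gamma=1/2$. Any algorithm that finds a $1/20$-close estimate on $\mathbb R$ with probability $2/3$ needs $\Omega(\sqrt B)$ samples.*

### 1.3 Applications

If we only want the density of the mixture, separation is not needed.

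**Corollary 3 (Density estimation).** *Fix $k$ and $r$. Given samples from any mixture $F$ of $k$ $(r,B)$-Gibbs distributions, one can find in time $\mathrm{poly}(n,B,1/\epsilon)$ the weights and potentials of a mixture $\hat F$ of at most $k$ components such that $D(F,\hat F)\le\epsilon$ with probability $9/10$. On $\mathbb R^n$ the potentials have degree at most $r$. On the cube the components are Markov random fields of degree $O_{k,r}(1)$.*

The optimal rule for assigning a point to a component involves the partition functions. Although these are intractable, we can match its performance.

**Corollary 4 (Clustering).** *In the setting of Theorem 1, one can find in time $(nB/(\gamma\delta\epsilon))^{\mathrm{poly}(k,r)}$ an efficiently computable classifier whose error, up to relabeling, is within $\epsilon$ of the best possible, with probability $1-\delta$.*

Both corollaries are proved in Appendix C.

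### 1.4 Comparing Gaussians to General Gibbs Distributions

The algorithm of [MV10] projects the data onto lines. On each line it searches for parameters whose moments match the data. Neither step is available here. A projection of $e^{p}$ has no useful parametric form. We also cannot test a candidate potential by computing its moments or likelihood, or by sampling from it.

What survives is a first-order equation. On $\mathbb R^n$ we have $(\partial_l-s_{il})F_i=0$, and on the cube $(\sigma_l-s_{il})F_i=0$. Neither equation involves a normalizing constant. Moreover, for any operator $L$ with polynomial coefficients, integration by parts expresses the moments of $LF$ through the moments of $F$. So samples let us ask whether $L$ annihilates $F$.

This suggests looking for the operators $Z$ such that *everything that annihilates $F$ also annihilates $ZF$*. The condition is linear in $Z$. We will show that it holds exactly when $Z$ multiplies each component by a scalar. Such operators reweight the mixture, and diagonalizing them separates the components.

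Several ingredients have precedents.

- Modulo annihilators, these operators form the *eigenring*, which Singer [Sin96] used to factor ordinary differential operators. The adjoint algebras of [GKS20, CGK+24] play a similar role in decomposing sums of powers of polynomials.
- Differential equations were recovered from exact moments in [Bat09, BJL19].
- Liu and Moitra [LM21] isolate a Gaussian component by applying differential operators to a generating function.
- Our final diagonalization is the standard whitening method, as in [HK13].

Our contribution is a quantitative isolation lemma for Gibbs distributions, and a way to compute the eigenring stably from samples in high dimension.

## 2 Outline and Definitions

The proof has three steps.

1. A low-degree operator of controlled norm can kill all components but one (Section 3). This is the only step that uses the differences between the components.
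2. It follows that one quadratic form, computed from the samples, identifies the operators that reweight the mixture (Section 4.2).
3. Diagonalizing these operators gives the weight and low-order moments of each component. A linear system then gives its scores (Section 4.3).

### 2.1 Definitions

Let $T_l=\partial_l$ on $\mathbb R^n$. On the cube let $T_l=\sigma_l$, acting on functions by composition. In both cases a Gibbs distribution satisfies $T_lG=s_lG$. On either domain, $\partial_lg$ is the formal partial derivative of a polynomial $g$, and $g(0)$ is its constant term.

Let $\mathcal P_d$ be the polynomials of degree at most $d$. Let $\mathcal A_d$ be the span of the operators $x^\alpha T^\beta$ with $|\alpha|+|\beta|\le d$, where $\alpha,\beta\in\{0,1\}^n$ on the cube. For $L\in\mathcal A_d$, $\|L\|$ is the Euclidean norm of its coefficients in this basis. Adjoints are determined by $x_l^*=x_l$, $\partial_l^*=-\partial_l$ and $\sigma_l^*=\sigma_l$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

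**Convention.** The letter $\kappa$ denotes a quantity $(nB/(\gamma\delta))^{\mathrm{poly}(k,r,d)}$, where $d$ bounds the degrees under discussion. The polynomial in the exponent is universal, but may change from one occurrence to the next. In particular, $\kappa$ never depends on $\epsilon$ or on the sample size. In the algorithm, all degrees are $\mathrm{poly}(k,r)$.

**Fact 5.** *Let $G$ be $(r,B)$-Gibbs, $L\in\mathcal A_d$, $M\in\mathcal A_{d'}$ and $g\in\mathcal P_{d'}$.*

1. *$\dim\mathcal A_d\le\kappa$. Also $LM\in\mathcal A_{d+d'}$ and $\|LM\|\le\kappa\|L\|\|M\|$.*
2. *$L(gG)=hG$ for some $h\in\mathcal P_{d'+rd}$ with $\|h\|\le\kappa\|L\|\|g\|$.*
3. *$\mathbb E_G\,g^2\le\kappa\|g\|^2$.*
4. *$\int L(gG)=\int(L^*1)\,gG$, where $L^*1\in\mathcal P_d$ and $\|L^*1\|\le\kappa\|L\|$.*

Integrals on the cube are sums. The next lemma converts approximate scores into a distribution.

**Lemma 6.** *Let $G\propto e^p$ be $(r,B)$-Gibbs. Given $\zeta\le1/\kappa$ and $\hat s_l\in\mathcal P_r$ with $\|\hat s_l-s_l\|\le\zeta$ for all $l$, one can compute in time $\kappa$ a potential $\hat p\in\mathcal P_r$ such that $\hat G\propto e^{\hat p}$ is well defined and*
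$$\|\hat p-p\|\le\kappa\zeta,\qquad D(\hat G,G)\le\kappa\zeta.$$
*On the cube, every monomial of $\hat p$ occurs in $p$. On $\mathbb R^n$, any two $(r,B)$-Gibbs distributions satisfy $D(G,G')\le\kappa\|p-p'\|$.*

Both statements are proved in Appendix D.

## 3 Isolating a Component

### 3.1 A Single Component

Applying an operator to a Gibbs distribution multiplies it by a polynomial. We first show that this can be undone. Define $\nabla_l\in\mathcal A_{r+2}$ by
$$\nabla_l=\partial_l-s_l\quad\text{on }\mathbb R^n,\qquad\qquad\nabla_l=\tfrac12x_l(1-\tau_l),\quad\tau_l=s_l^{-1}\sigma_l\quad\text{on the cube}.$$
On the cube, $s_l^{-1}=s_l\circ\sigma_l$ lies in $\mathcal P_r$, and $\tau_l(gG)=(g\circ\sigma_l)G$. So on both domains $\|\nabla_l\|\le\kappa$ and
$$\nabla_l(gG)=(\partial_lg)\,G.\tag{1}$$
We write $\nabla_{il}$ and $\tau_{il}$ when $G=F_i$.

**Lemma 7.** *For every $g\in\mathcal P_d$ there is $E\in\mathcal A_{d(2r+5)}$ with $\|E\|\le\kappa$ and $E(gG)=\|g\|\,G$. Consequently $\mathbb E_G\,g^2\ge\|g\|^2/\kappa$.*

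*Proof.* Assume $g\neq0$. By (1), the operator $K=\sum_lx_l\nabla_l$ multiplies $x^\alpha G$ by $|\alpha|$. Hence $E_0=\prod_{j=1}^d(1-K/j)$ maps $hG$ to $h(0)G$ for every $h\in\mathcal P_d$. Let $g_\alpha$ be a coefficient of $g$ of largest magnitude, so that $|g_\alpha|\ge\|g\|/\kappa$. Then
$$E=\frac{\|g\|}{\alpha!\,g_\alpha}\,E_0\nabla^\alpha$$
has the required properties. By Fact 5 and Cauchy–Schwarz,
$$\|g\|=\int E(gG)=\mathbb E_G[g\cdot E^*1]\le\kappa\,(\mathbb E_G\,g^2)^{1/2}.\qquad\square$$

### 3.2 Polynomially Robust Identifiability

From now on $F$ is $\gamma$-separated. We also write $k$ for its true number of components. All bounds are monotone in $k$, and the algorithm uses only the upper bound.

**Lemma 8 (Isolation Lemma).** *There is an increasing function $\iota(d)=\mathrm{poly}(k,r,d)$, independent of $C_0$, with the following property. Let $d\ge1$, and on the cube assume $(kr)^{C_0}\ge k(2d+1)(kr)^4$. For all $g_1,\dots,g_k\in\mathcal P_d$ and every $i$, there is $M\in\mathcal A_{\iota(d)}$ with $\|M\|\le\kappa$ such that*
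$$M(g_iF_i)=\|g_i\|\,F_i,\qquad M(g_jF_j)=0\quad(j\ne i).$$

On $\mathbb R^n$ the operator comes from a Wronskian, and the work is to bound that Wronskian from below. It is a polynomial, so we may evaluate it far from where the data lie. There the components behave like pure exponentials with distinct rates.

On the cube, each site at which two components disagree gives a local operator that tells them apart. A monomial of degree $d$ can spoil at most $d$ well-spaced operators of this kind, so we take a majority vote among $2d+1$ of them. The two proofs are in Appendices A and B.

We now fix the degrees used by the algorithm:
$$d_1=\iota(1),\qquad d_2=\iota\big(r(d_1+r+2)\big)+r+2,\qquad d_*=r(d_1+d_2),\qquad d_3=\iota(d_*).$$
Each is $\mathrm{poly}(k,r)$. We choose $C_0$ so that Lemma 8 applies for all $d\le d_*$. For a function $h$, let $\mathbf m(h)=\big(\int x^\alpha h\big)_{|\alpha|\le d_3}$ be its vector of moments.

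**Corollary 9.** *For all $g_1,\dots,g_k\in\mathcal P_{d_*}$,*
$$\kappa^{-1}\max_i\|g_i\|\le\Big\|\mathbf m\Big(\sum_jw_jg_jF_j\Big)\Big\|\le\kappa\max_i\|g_i\|.$$

*Proof.* The upper bound follows from Fact 5. For the lower bound, let $h=\sum_jw_jg_jF_j$ and take $M$ from Lemma 8. Then
$$w_i\|g_i\|=\int Mh=\int(M^*1)h\le\kappa\|\mathbf m(h)\|,$$
and $w_i\ge\gamma$. $\square$

## 4 Splitting the Mixture

### 4.1 Outline

We want the operators $Z$ for which $AF=0$ implies $AZF=0$. The kernel of $A\mapsto AF$ cannot be estimated reliably, because this map may have arbitrarily small nonzero singular values. We therefore ask for an inequality instead: the moments of $AZF$ should never be much larger than those of $AF$, up to sampling error. This condition needs no spectral gap.

### 4.2 Finding the Operators that Reweight

Let $\omega(L)=\int LF=\mathbb E_F[L^*1]$, and let $\hat\omega(L)$ be the average of $L^*1$ over $N$ samples. For $Z\in\mathcal A_{d_1}$, define a matrix $H_Z$ acting on $A\in\mathcal A_{d_2}$ by
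$$H_ZA=\mathbf m(AZF)=\big(\omega(x^\alpha AZ)\big)_{|\alpha|\le d_3}.$$
Define $\hat H_Z$ in the same way from $\hat\omega$. The matrix $H_1$ corresponds to the identity operator.

Put $d_4=3d_1+d_2+d_3+2r$. By Fact 5, the vector of sample moments of degree at most $d_4$ has expected squared error at most $\kappa/N$. So for a known $\eta=\kappa/\sqrt N$, with probability at least $1-\delta/2$,
$$|\hat\omega(L)-\omega(L)|\le\eta\|L\|\quad(L\in\mathcal A_{d_4}),\qquad\|\hat H_Z-H_Z\|\le\eta\|Z\|\quad(Z\in\mathcal A_{d_1}).\tag{2}$$
We assume (2) from now on. Define the quadratic form
$$\Phi(Z)=\big\|\hat H_Z\,(\hat H_1^{\top}\hat H_1+\eta^2I)^{-1/2}\big\|_F^2 .$$
Write $|A|_*^2=\|\hat H_1A\|^2+\eta^2\|A\|^2$. Comparing the spectral and Frobenius norms gives
$$\sup_{A\ne0}\frac{\|\hat H_ZA\|}{|A|_*}\le\sqrt{\Phi(Z)}\le\kappa\sup_{A\ne0}\frac{\|\hat H_ZA\|}{|A|_*}.\tag{3}$$

Lemma 8, with every $g_j=1$, gives $L_i\in\mathcal A_{d_1}$ with $\|L_i\|\le\kappa$, $L_iF_i=F_i$, and $L_iF_j=0$ for $j\neq i$. These operators pass our test, however small $\eta$ is.

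**Lemma 10.** *$\Phi(L_i)\le\kappa$ for every $i$.*

*Proof.* Let $A\in\mathcal A_{d_2}$ and write $AF_j=g_jF_j$. Then $H_1A=\mathbf m(\sum_jw_jg_jF_j)$ and $H_{L_i}A=\mathbf m(w_ig_iF_i)$. By Corollary 9,
$$\|H_{L_i}A\|\le\kappa\|g_i\|\le\kappa\|H_1A\|.$$
Applying (2) to both sides gives $\|\hat H_{L_i}A\|\le\kappa|A|_*$. Now use (3). $\square$

Conversely, an operator that passes the test acts almost as a scalar on each component. For $Z\in\mathcal A_{d_1}$, write $ZF_i=z_iF_i$ and put $c_i(Z)=z_i(0)$. The functional $c_i$ is linear, and $|c_i(Z)|\le\kappa\|Z\|$.

**Lemma 11.** *For every $Z\in\mathcal A_{d_1}$ and every $i$,*
$$\|z_i-c_i(Z)\|\le\kappa\eta\,\big(\sqrt{\Phi(Z)}+\|Z\|\big).$$

*Proof.* Fix a coordinate $l$. Put $g_i=\partial_lz_i$, and for $j\ne i$ define $g_j$ by $\nabla_{il}F_j=g_jF_j$. These polynomials have degree at most $r(d_1+r+2)$. Let $M$ be the operator that Lemma 8 gives for them, and let $A=M\nabla_{il}$. Then $A\in\mathcal A_{d_2}$ and $\|A\|\le\kappa$.

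We have $AF_j=0$ for $j\ne i$ by the choice of $M$, and $AF_i=0$ by (1). Thus $H_1A=0$, and (2) gives $|A|_*\le\kappa\eta$. By (2) and (3),
$$\|\mathbf m(AZF)\|=\|H_ZA\|\le\kappa\eta\big(\sqrt{\Phi(Z)}+\|Z\|\big).$$
On the other hand, $AZF_i=M\big((\partial_lz_i)F_i\big)=\|\partial_lz_i\|\,F_i$. Each $AZF_j$ lies in $\mathcal P_{d_*}F_j$, so Corollary 9 gives $\|\partial_lz_i\|\le\kappa\|\mathbf m(AZF)\|$. Finally, $\|z_i-z_i(0)\|^2\le\sum_l\|\partial_lz_i\|^2$. $\square$

### 4.3 The Eigenring Algorithm

The thresholds $\Theta$ and $\Theta'$ below have the form $\kappa$ and are chosen in the proof.

> **Eigenring Algorithm.**
>
> 1. Draw $N$ samples and form $\hat\omega$ and $\Phi$.
> 2. Let $Z_1,\dots,Z_m$ be an orthonormal basis for the span of the eigenvectors of $\Phi$ with eigenvalue at most $\Theta$.
> 3. Draw $\theta\sim\mathcal N(0,I_m)$ and set $Y=\sum_a\theta_aZ_a$. Let $S$ and $S'$ be the symmetric parts of the matrices $\big(\hat\omega(Z_aZ_b)\big)_{a,b}$ and $\big(\hat\omega(Z_aYZ_b)\big)_{a,b}$.
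> 4. Let the columns of $U$ be the eigenvectors of $S$ with eigenvalue at least $1/\Theta'$, scaled so that $U^\top SU=I$.
> 5. For each vector $\xi_i$ in an orthonormal eigenbasis of $U^\top S'U$, set $R_i=\sum_a(U\xi_i)_aZ_a$ and
> $$\hat w_i=\hat\omega(R_i)^2,\qquad\hat{\mathbb E}_i[g]=\hat\omega(gR_i)/\hat\omega(R_i)\quad(g\in\mathcal P_{2r}).$$
> 6. For all $i,l$, find $\hat s_{il}\in\mathcal P_r$ such that $\hat{\mathbb E}_i[g\,\hat s_{il}]=\hat{\mathbb E}_i[T_l^*g]$ for every $g\in\mathcal P_r$.
> 7. Compute $\hat p_i$ by Lemma 6, and rescale the $\hat w_i$ to sum to one.

*Proof of Theorem 1.* We take $\eta\le1/\kappa$, with $\kappa$ large enough for the perturbation bounds below.

*Step 2.* By Lemma 10, the projection $L_j'$ of $L_j$ onto the span of the $Z_a$ satisfies $\|L_j-L_j'\|\le\kappa/\sqrt\Theta$. Choose $\Theta$ so that $|c_i(L_j')-\mathbf 1[i=j]|\le1/(2k)$ for all $i,j$.

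Let $C$ be the $k\times m$ matrix with entries $C_{ia}=c_i(Z_a)$. Let the columns of $J$ be the coordinates of the $L_j'$. Then $\|CJ-I\|\le1/2$ and $\|J\|\le\kappa$. So $C$ has rank $k$, and its $k$ singular values lie in $[1/\kappa,\kappa]$. The same holds for $V=\mathrm{diag}(\sqrt{w_i})\,C$.

*Step 3.* Let $y=C\theta$, so that $y_i=c_i(Y)$. For $i\ne j$, the difference $y_i-y_j$ is Gaussian with variance at least $1/\kappa$. Hence, with probability at least $1-\delta/2$, we have $\|\theta\|\le\kappa$ and $|y_i-y_j|\ge1/\kappa$ for all $i\ne j$.

By Lemma 11, $Z_aF_i=(C_{ia}+e_{ia})F_i$ for polynomials $e_{ia}$ with $\|e_{ia}\|\le\kappa\eta$. Apply this to one factor at a time, bound the error terms by Fact 5, and then use (2). We obtain
$$\|S-V^\top V\|\le\kappa\eta,\qquad\|S'-V^\top\mathrm{diag}(y)V\|\le\kappa\eta.$$

*Step 4.* The matrix $S$ has $k$ eigenvalues that are at least $1/\kappa$, and the others are at most $\kappa\eta$. So for a suitable $\Theta'$, the matrix $U$ has exactly $k$ columns, and $\|U\|\le\kappa$. The square matrix $VU$ satisfies $\|(VU)^\top VU-I\|\le\kappa\eta$. It is therefore within $\kappa\eta$ of an orthogonal matrix $O$, and
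$$\|U^\top S'U-O^\top\mathrm{diag}(y)\,O\|\le\kappa\eta.$$

*Step 5.* The $y_i$ are $1/\kappa$ apart. So after relabeling, $\xi_i$ is within $\kappa\eta$ of the $i$th column of $\pm O^\top$. Thus
$$\sqrt{w_j}\,c_j(R_i)=(VU\xi_i)_j=\pm\mathbf 1[i=j]+O(\kappa\eta).$$
For $|\alpha|\le2r$ it follows that
$$\hat\omega(x^\alpha R_i)=\sum_jw_jc_j(R_i)\,\mathbb E_{F_j}x^\alpha+O(\kappa\eta)=\pm\sqrt{w_i}\;\mathbb E_{F_i}x^\alpha+O(\kappa\eta),$$
with a sign that does not depend on $\alpha$. Since $w_i\ge\gamma$, both $\hat w_i$ and $\hat{\mathbb E}_i[x^\alpha]$ are accurate to within $\kappa\eta$.

*Steps 6 and 7.* Integrating $T_lF_i=s_{il}F_i$ against $g$ gives $\mathbb E_{F_i}[g\,s_{il}]=\mathbb E_{F_i}[T_l^*g]$. The matrix of this linear system is the Gram matrix of the monomials under $F_i$. Its least eigenvalue is at least $1/\kappa$ by Lemma 7. Step 6 solves a $\kappa\eta$-perturbation of the system, so $\|\hat s_{il}-s_{il}\|\le\kappa\eta$.

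By Lemma 6, all the errors in the theorem are at most $\kappa\eta\le\kappa/\sqrt N$. So $N=\kappa/\epsilon^2$ suffices, and the running time is $\kappa N$. $\square$

## 5 Polynomial Dependence on $B$ is Inevitable

A quartic potential with two deep wells imitates a biased coin, and a mixture of coins does not determine their biases.

*Proof of Proposition 2.* Let $\beta$ be large. For $|t|\le2$ define
$$G_t\propto\exp\big(-\beta(x^2-1)^2+tx\big),\qquad F^t=\tfrac12(G_t+G_{-t}).$$
We have $(x^2-1)^2\ge(|x|-1)^2$ and $\int e^{-\beta(x^2-1)^2}dx=\Omega(\beta^{-1/2})$. Therefore
$$\mathbb E_{G_0}\Big[\big||X|-1\big|\,e^{3|X|}\Big]=O(\beta^{-1/2}).\tag{4}$$
In particular, each $G_t$ is $(4,3\beta)$-Gibbs for large $\beta$, and $G_t(X>0)\to1/(1+e^{-2t})$ as $\beta\to\infty$.

For $t=1$ and $t=2$ these limits are $0.8807\ldots$ and $0.9820\ldots$. So $F^1$ and $F^2$ are $1/2$-separated, and each component of $F^1$ is at distance more than $1/10$ from each component of $F^2$. No estimate is $1/20$-close to both.

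By symmetry, $F^t\propto\cosh(tx)\,G_0$. By (4), $\mathbb E_{G_0}|\cosh(tX)-\cosh t|=O(\beta^{-1/2})$, so $D(F^t,G_0)=O(\beta^{-1/2})$. Distinguishing $F^1$ from $F^2$ therefore takes $\Omega(\sqrt\beta)$ samples. $\square$

## 6 Conclusions

A mixture can be learned in polynomial time even when we cannot sample from, normalize, or integrate any of its components. For Gibbs distributions it is enough that each component satisfies first-order equations with low-degree coefficients.

Several questions remain. We have not optimized the polynomial in the exponent of Theorem 1, and the exponent in Corollary 3 is much larger. What is the true exponent? On the cube, our density estimate uses graphs of larger degree than the original ones, and a proper estimate would be preferable. Most interesting to us are dense Ising models of bounded $\ell_1$ width. One such model can be learned in polynomial time [KM17], but its scores do not have low degree, and our method does not give polynomial time for mixtures of them.

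## Appendix A. The Isolation Lemma in $\mathbb R^n$

### A.1 A Univariate Wronskian

Wronskians are a classical tool for sums of exponentials of polynomials [VP75]. We need a lower bound that remains useful when leading coefficients are tiny.

**Lemma 12.** *Let $0<\beta\le1$. Let $a_1,\dots,a_k,P_1,\dots,P_k$ be real univariate polynomials of degree at most $d$. Suppose that each $a_j$, and each $P_j'-P_l'$ with $j\ne l$, has a coefficient of magnitude at least $\beta$. Put*
$$m=k^2d,\qquad b=\beta(7m)^{-d},\qquad\rho=4k(d+k)/b.$$
*Then for some $t_0\in[0,4m\rho]$, the Wronskian of the functions $f_j=a_je^{P_j}$ satisfies*
$$|\mathrm{Wr}(f_1,\dots,f_k)(t_0)|\ge(b/2)^{k^2}\,e^{\sum_jP_j(t_0)}.$$

*Proof.* The polynomials $a_j$ and $P_j'-P_l'$ have at most $m$ complex roots in total. So one of the $m+1$ disjoint open discs of radius $2\rho$ centered at $0,4\rho,\dots,4m\rho$ contains no root. Let $t_0$ be its center. For $1\le s\le k$, let $U_s$ be the open disc about $t_0$ of radius $\rho(1-(s-1)/k)$.

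Let $h=c\prod_z(t-z)$ be one of these polynomials, and let $t\in U_1$. Each root $z$ satisfies $|t-z|\ge\rho\ge1$, and $|t|\le(4m+1)\rho$. Hence $1+|z|\le7m|t-z|$. Every coefficient of $h$ has magnitude at most $|c|\prod_z(1+|z|)\le(7m)^d|h(t)|$. We conclude that
$$|h|\ge b\quad\text{and}\quad|h'/h|\le d/\rho\qquad\text{on }U_1.\tag{5}$$

We eliminate the functions one at a time. Set $f_{j,1}=f_j$ and
$$f_{j,s+1}=\Big(\frac d{dt}-\frac{f_{s,s}'}{f_{s,s}}\Big)f_{j,s}.$$
We claim that for $j\ge s$, the function $f_{j,s}$ is analytic and has no zeros on $U_s$, and that
$$\frac{f_{j,s}'}{f_{j,s}}=P_j'+e_{j,s},\qquad|e_{j,s}|\le\frac{s(d+k)}\rho\le\frac b4\quad\text{on }U_s.$$
For $s=1$ this follows from (5). Suppose it holds for $s$, and let $j>s$. Then
$$f_{j,s+1}=(P_j'-P_s')(1+u)\,f_{j,s},\qquad u=\frac{e_{j,s}-e_{s,s}}{P_j'-P_s'}.\tag{6}$$
By (5), $|u|\le1/2$ on $U_s$, so $f_{j,s+1}$ has no zeros there. Cauchy's estimate gives $|u'|\le k/(2\rho)$ on $U_{s+1}$. The two new factors in (6) thus add at most $d/\rho$ and $k/\rho$ to the logarithmic derivative. This proves the claim.

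Near $t_0$, the function $f_{j,s}$ is the image of $f_j$ under a monic differential operator of order $s-1$ that does not depend on $j$. So the Wronskian equals $\det(f_{j,s})$. Since $f_{j,s}=0$ for $j<s$, this determinant is $\prod_sf_{s,s}$. By (5) and (6), $|f_{s,s}(t_0)|\ge(b/2)^se^{P_s(t_0)}$, and the lemma follows. $\square$

### A.2 Proof of Lemma 8 in $\mathbb R^n$

We use the Carbery–Wright inequality [CW01]. If $v$ is uniform on a convex body and $h$ is a nonzero polynomial of degree at most $d$, then for all $\lambda>0$,
$$\Pr\big[|h(v)|\le\lambda\,(\mathbb Eh^2)^{1/2}\big]\le Cd\,\lambda^{1/d},$$
where $C$ is an absolute constant.

If $g_i=0$, take $M=0$. Otherwise, replace any zero $g_j$ by $1$ and rescale so that every $\|g_j\|=1$. By Lemma 6 and separation, $\|p_j-p_l\|\ge1/\kappa$ for $j\ne l$.

Let $\bar d=\max(d,r)$ and let $v$ be uniform on $[-1,1]^n$. The orthonormal product Legendre polynomials of degree at most $\bar d$ have coefficient norm at most $\kappa$. Expanding in them shows that $\mathbb Eh(v)^2\ge\|h\|^2/\kappa$ for all $h\in\mathcal P_{\bar d}$. Apply Carbery–Wright with $\lambda=(2C\bar dk^2)^{-\bar d}$ and take a union bound. This gives a point $v\in[-1,1]^n$ at which all $|g_j(v)|$, and all $|p_j(v)-p_l(v)|$ with $j\ne l$, are at least $1/\kappa$.

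Potentials vanish at the origin. So $a_j(t)=g_j(tv)$ and $P_j(t)=p_j(tv)$ satisfy the hypothesis of Lemma 12, with degree $\bar d$ and $\beta=1/\kappa$.

Let $\partial_v=\sum_lv_l\partial_l$. For $0\le s<k$ define polynomials $h_{sj}$ by $\partial_v^s(g_jF_j)=h_{sj}F_j$. Let $W=\det(h_{sj})$, and let $W_{sj}$ be its cofactors. These polynomials have degree at most $k(d+kr)$ and norm at most $\kappa$. By cofactor expansion, the operator $M_0=\sum_sW_{si}\,\partial_v^s$ satisfies
$$M_0(g_iF_i)=WF_i,\qquad M_0(g_jF_j)=0\quad(j\ne i).$$

The Wronskian in Lemma 12 is $W(tv)\,e^{\sum_jP_j(t)}$. So $|W(t_0v)|\ge1/\kappa$ for some $0\le t_0\le\kappa$, which forces $\|W\|\ge1/\kappa$. Lemma 7 gives $E$ with $E(WF_i)=\|W\|F_i$. The operator $M=EM_0/\|W\|$ has degree $\mathrm{poly}(k,r,d)$, norm at most $\kappa$, and the required action. $\square$

## Appendix B. The Isolation Lemma on the Cube

Join two sites if they occur together in a monomial of some $p_j$. Since
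$$\log s_{jl}=-2\sum_{\alpha\ni l}(p_j)_\alpha x^\alpha,$$
the score $s_{jl}$ depends only on $l$ and its neighbors, and the graph has degree at most $k(r-1)$. A ball of radius $4$ contains at most $(kr)^4$ sites.

**A local test.** Fix $j\ne i$, and a site $l$ at which $h=s_{il}-s_{jl}$ has $\max|h|\ge\gamma$. The function $h$ depends on a set $Q$ of at most $2r$ sites, all within distance $1$ of $l$. By Parseval's identity, $\|h\|^2$ is the average of $h^2$, so $\|h\|^2\ge4^{-r}\gamma^2$. Define
$$\Pi_{jl}=\|h\|^{-2}\,\Big(\prod_{u\in Q}\frac{1+\tau_{iu}}2\Big)\,h\,(\sigma_l-s_{jl}).$$
The rightmost factor kills $F_j$ and maps $F_i$ to $hF_i$. The product over $Q$ maps $h^2F_i$ to $\|h\|^2F_i$. Thus
$$\Pi_{jl}F_i=F_i,\qquad\Pi_{jl}F_j=0.$$
This operator has degree $O(r^2)$ and norm at most $\kappa$. It involves only sites within distance $2$ of $l$.

**A majority vote.** For each $j\ne i$, choose $2d+1$ such sites, so that all the chosen sites are at pairwise distance at least $5$. A greedy choice succeeds. Indeed, fewer than $k(2d+1)$ sites are chosen, each excludes at most $(kr)^4$ sites, and each $j$ has at least $k(2d+1)(kr)^4$ candidates. The corresponding operators involve disjoint sets of sites, so they commute.

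Let $\mathrm{Maj}$ be the multilinear polynomial that computes majority on $\{0,1\}^{2d+1}$. Its coefficients are at most $2^{2d+1}$ in magnitude. Setting any $d+1$ of its variables to $1$ gives the constant polynomial $1$, and setting them to $0$ gives $0$. Let $M_j$ be $\mathrm{Maj}$ evaluated at the $2d+1$ operators $\Pi_{jl}$ chosen for $j$.

Let $|\alpha|\le d$. At least $d+1$ of these operators involve no site of $\alpha$, and so commute with $x^\alpha$. Each of them fixes $x^\alpha F_i$ and kills $x^\alpha F_j$. Hence $M_j$ also fixes $x^\alpha F_i$ and kills $x^\alpha F_j$.

The $M_j$ commute, so their product fixes $g_iF_i$ and kills every $g_jF_j$ with $j\ne i$. Take $M=E\prod_{j\ne i}M_j$, where $E$ is the operator of Lemma 7 for $g_i$ and $F_i$. By Fact 5, it has degree $\mathrm{poly}(k,r,d)$ and norm at most $\kappa$. $\square$

## Appendix C. Density Estimation and Clustering

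### C.1 Merging Components

**Lemma 13.** *Let $nB\gamma\le1/4$. Let $F$ be a mixture of at most $k$ $(r,B)$-Gibbs distributions that is not $\gamma$-separated. Then there is a mixture $F'$ of fewer $(r',2B)$-Gibbs distributions with $D(F,F')\le2nB\gamma$. Here $r'=r$ on $\mathbb R^n$, and $r'=r+(kr)^{C_0}$ on the cube.*

*Proof.* If some weight is below $\gamma$, transfer it to another component. On $\mathbb R^n$, if $D(F_i,F_j)<\gamma$, transfer the weight of $F_j$ to $F_i$. Either change costs at most $\gamma$.

In the remaining case we are on the cube, and some pair $i\ne j$ has $\max|s_{il}-s_{jl}|<\gamma$ for all $l$ outside a set $Q$ of size less than $(kr)^{C_0}$. Let $\psi=\log(F_j/F_i)$. Scores are at least $1/B$, so flipping a site outside $Q$ changes $\psi$ by at most $B\gamma$. Let $\psi'$ be $\psi$ with all coordinates outside $Q$ set to $1$. Then $|\psi-\psi'|\le nB\gamma$.

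The distribution $F_j'\propto F_ie^{\psi'}$ satisfies $F_j'\ge e^{-2nB\gamma}F_j$, so $D(F_j,F_j')\le2nB\gamma$. Its scores are at most $Be^{2nB\gamma}\le2B$.

Now treat $(w_iF_i+w_jF_j')/(w_i+w_j)$ as a single component. Its scores are pointwise convex combinations of those of $F_i$ and $F_j'$, so they are at most $2B$. It equals $F_i$ times a positive function of the sites in $Q$, so it is $(r+|Q|,2B)$-Gibbs. $\square$

### C.2 Windows

We adapt the window argument of [MV10]. Among many widely spaced scales, only a few can be bad.

*Proof of Corollary 3.* Let $(r_1,B_1)=(r,B)$ and $(r_{t+1},B_{t+1})=(r_t',2B_t)$, with $r_t'$ as in Lemma 13. Put $\bar B=B_{20k}$. Let $N_t$ be the sample size of Theorem 1 for the parameters $(k,r_t,B_t,\gamma_t)$, accuracy $\epsilon/2$, and failure probability $1/50$. Define the scales downward by
$$\gamma_{20k}=\frac{\epsilon}{80kn\bar B},\qquad\gamma_{t-1}=\min\Big\{\gamma_t,\ \frac1{2000\,kn\bar BN_t}\Big\}.$$
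For fixed $k$ and $r$, every $1/\gamma_t$ and $N_t$ is $\mathrm{poly}(n,B,1/\epsilon)$. The algorithm picks $t$ uniformly from $\{1,\dots,20k\}$ and runs the Eigenring Algorithm with the parameters of level $t$.

For the analysis, set $F^{(1)}=F$. Call $t$ *good* if $F^{(t)}$ is $\gamma_t$-separated as a mixture of at most $k$ $(r_t,B_t)$-Gibbs distributions. If $t$ is good, set $F^{(t+1)}=F^{(t)}$. Otherwise obtain $F^{(t+1)}$ from Lemma 13. Each bad level removes a component, and a single component is always separated. So at most $k-1$ levels are bad. For $t\geq2$,
$$D(F,F^{(t)})\le40kn\bar B\,\gamma_{t-1}\le\min\Big\{\frac\epsilon2,\ \frac1{50N_t}\Big\}.$$

At a good level, our $N_t$ samples can be coupled to equal samples from $F^{(t)}$, except with probability $1/50$. Theorem 1 then gives an $(\epsilon/2)$-close estimate of $F^{(t)}$, which is within statistical distance $k\epsilon/2$ of $F^{(t)}$ and so within $k\epsilon$ of $F$. The total failure probability is at most $1/20+2/50<1/10$. Replacing $\epsilon$ by $\epsilon/k$ throughout completes the proof. $\square$

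### C.3 Clustering

We estimate the normalizing constants only as well as classification requires, using Geyer's reverse logistic regression [Gey94].

*Proof of Corollary 4.* Write $w_iF_i=e^{\theta_i^*+p_i}$. We claim that $|\theta_i^*|\le K$ for a known $K=\kappa$. On the cube this holds because $|p_i|\le n\log B$. On $\mathbb R^n$, the box $[-2B,2B]^n$ carries at least half the mass of $F_i$, and $|p_i|\le\kappa$ on it.

For $\theta\in[-K,K]^k$, let $\pi_\theta(i\mid x)\propto e^{\theta_i+p_i(x)}$. The true posterior is $\pi_{\theta^*}$. The function
$$\Psi(\theta)=\mathbb E_F\log\sum_je^{\theta_j+p_j(X)}-\sum_jw_j\theta_j$$
differs by a constant from the expected log loss of $\pi_\theta$ on the hidden label. Therefore
$$\Psi(\theta)-\Psi(\theta^*)=\mathbb E_F\,\mathrm{KL}\big(\pi_{\theta^*}(\cdot\mid X)\,\big\|\,\pi_\theta(\cdot\mid X)\big).$$

Let $\zeta=\epsilon^2/100$. Apply Theorem 1 with accuracy $\zeta/\kappa$ and failure probability $\delta/2$, so that
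$$\mathbb E_F\max_j|\hat p_j-p_j|\le\zeta,\qquad K\sum_j|\hat w_j-w_j|\le\zeta.$$
Take a grid of spacing $\zeta$ in $[-K,K]^k$. By Chebyshev's inequality and a union bound, $(\kappa/\zeta)^{O(k)}$ fresh samples, together with $\hat p$ and $\hat w$, estimate $\Psi$ to within $3\zeta$ at every grid point, with probability $1-\delta/2$.

Let $\hat\theta$ minimize the estimate. Since $\Psi$ is $2$-Lipschitz in $\ell_\infty$, we have $\Psi(\hat\theta)-\Psi(\theta^*)\le8\zeta$. By Pinsker's inequality, $\pi_{\hat\theta}$ is within expected statistical distance $2\sqrt\zeta$ of the true posterior. Replacing $p$ by $\hat p$ adds at most $2\zeta$. The excess error of a plug-in classifier is at most twice this distance. So the classifier $x\mapsto\arg\max_i(\hat\theta_i+\hat p_i(x))$ has excess error at most $4\sqrt\zeta+4\zeta\le\epsilon$. $\square$

## Appendix D. Basic Properties of Gibbs Distributions

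*Proof of Fact 5.* (1) We have $\dim\mathcal A_d\le(2n+1)^d$. Generators with different indices commute. On $\mathbb R^n$ we have $\partial_lx_l=x_l\partial_l+1$. On the cube we have $\sigma_lx_l=-x_l\sigma_l$ and $\sigma_l^2=x_l^2=1$. So a word of length $d$ in the generators is a signed sum of at most $d^d$ basis operators of degree at most $d$.

(2) We have $\partial_l(gG)=(\partial_lg+s_lg)G$ on $\mathbb R^n$, and $\sigma_l(gG)=(g\circ\sigma_l)s_lG$ on the cube. In both cases $s_l\in\mathcal P_r$ and $\|s_l\|\le rB$. Apply the generators one at a time.

(3) This is immediate on the cube. On $\mathbb R^n$, the tail bound gives $\mathbb E_G|X|^j\le2\,j!\,B^j$.

(4) On the cube, a flip preserves sums. On $\mathbb R^n$, both $hG$ and $\partial_l(hG)$ are integrable for every polynomial $h$, by (2) and (3). Hence $\int\partial_l(hG)=0$, and we may integrate by parts repeatedly. The bounds on $L^*1$ are immediate for each basis operator. $\square$

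*Proof of Lemma 6.* First consider $\mathbb R^n$. Each coefficient of $p$ appears, multiplied by a positive integer, in some $s_l$. So we can read off $q\in\mathcal P_r$ with $\|q-p\|\le\zeta'$, where $\zeta'=\sqrt n\,\zeta$.

The function $e^q$ need not be integrable, so we correct it. Let $\varrho(x)=(1+|x|^2)^{r/2}$. By Cauchy–Schwarz, $|q-p|\le\zeta'\varrho$ pointwise. Set $\hat p=q-\zeta'\varrho$. Then $h=p-\hat p$ satisfies $0\le h\le2\zeta'\varrho$. So $e^{\hat p}$ is integrable and $\hat G\ge e^{-h}G$, which gives
$$D(\hat G,G)\le\mathbb E_G\,h\le\kappa\zeta'.$$
Dropping the constant term of $\hat p$ does not change $\hat G$.

For the last claim of the lemma, take $q=p'$ and $\zeta'=\|p-p'\|$. The argument above applies to both $G$ and $G'$, so the same $\hat G$ is within $\kappa\zeta'$ of each.

Now consider the cube. Delete the coefficients of $\hat s_l$ of magnitude at most $\zeta$. Every surviving monomial occurs in $s_l$. So the result $\tilde s_l$ depends on at most $r$ sites, and $|\tilde s_l-s_l|\le2^{r+1}\zeta$ pointwise. Since $s_l\ge1/B$, the function $\log\tilde s_l$ is pointwise within $\zeta''=2^{r+2}B\zeta$ of
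$$\log s_l=-2\sum_{\alpha\ni l}p_\alpha x^\alpha.$$
Its Fourier coefficients therefore estimate every $p_\alpha$ with $\alpha\ni l$ to within $\zeta''$. Use one such estimate for each $\alpha$, and delete those of magnitude at most $\zeta''$, to obtain $\hat p$. Every monomial of $\hat p$ occurs in $p$, which has at most $n2^r$ monomials. Hence $|\hat p-p|\le\kappa\zeta$ pointwise, and both bounds follow. $\square$
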